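# Asymptotic Theory of Cross-Validated Early Stopping in On-Line Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine what cross-validation selects when it is used to stop stochastic gradient descent. The network is smooth and realizable, with well-conditioned Fisher information and $m=t^{o(1)}$ parameters for $t$ examples. It is trained within the basin of the teacher, with sampling with replacement, a learning rate proportional to $n^{-\gamma}$ $(1/2<\gamma<1)$, and one checkpoint per epoch. In batch learning the stopping time is known to be worth half a parameter. In on-line learning it is worth $\nu$ parameters, where $\nu$ is given by an explicit log-determinant equation and has order $\min(m,\log t)$. For fixed $m$, hold-out validation asymptotically returns the maximum likelihood estimator of the validation set alone. For $m\gg\log t$, the best validation fraction is $\sqrt{\nu/m}$. We also treat $k$-fold cross-validation followed by retraining, with independent runs, for every $k$ from 2 to $t$. For fixed $k$ and $m\ge2$, the limiting generalization error has a mean more than $k+1$ times that of exhaustive training. For leave-one-out and fixed $m$, even the rate $1/t$ is lost: the error is $\frac{1-\gamma}{\gamma}\frac{\log t}{t}$ times a random factor whose limit has mean one. For fixed $k$ and $m$, efficiency is restored when all runs share one sampling sequence.**

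***Index Terms*—Asymptotic analysis, cross-validation, early stopping, leave-one-out, on-line learning, stochastic gradient descent.**

## I. Introduction

NEURAL NETWORKS are usually trained on-line, by stochastic gradient steps with a decreasing learning rate. A checkpoint is stored after every epoch, and cross-validation decides where to stop. One either keeps the best checkpoint on a hold-out set, or chooses the number of epochs from $k$ folds and trains again on all the examples.

Amari, Murata, Müller, Finke, and Yang [1] asked how much early stopping can gain, how the examples should be divided, and whether cross-validation is worth its cost. Suppose that there are $m$ parameters and $t$ examples, with fractions $r$ and $r'=1-r$ used for training and validation. They obtained the excess generalization error

$$\frac1{2t}\left(\frac{m-\nu}{r}+\frac{\nu}{r'}\right),\qquad \nu=\frac12. \tag{1}$$

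Thus the best $r'$ is about $1/\sqrt{2m}$. They also found that ideal stopping saves half a parameter. Their argument rests on the fact that batch learning approaches its limit along a ray. They mention on-line learning and $k$-fold cross-validation, but analyze neither.

Wang *et al.* [19] studied the best deterministic stopping time for linear machines, and Kearns [12] studied the split through uniform bounds. For multifold methods, Stone [17] showed that leave-one-out is asymptotically equivalent to Akaike's criterion for maximum likelihood fits. More folds are generally regarded as statistically preferable for prediction (see [3]). Patil *et al.* [15] proved that leave-one-out is consistent along batch gradient descent in high-dimensional least squares. Jahn *et al.* [11] obtained minimax rates for stochastic gradient descent with a stopping rule based on residuals.

Selection among many candidates can overfit a validation set [5], [14], and this has recently been measured for checkpoints [6]. Oracle inequalities [18] bound the damage by the logarithm of the number of candidates divided by the validation size. Such upper bounds do not say whether an ordinary training run suffers this loss, and they give no counterpart of (1).

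The present paper answers the three questions of [1] for on-line learning, for hold-out validation and for every number of folds. The reason the answers change is geometric. The checkpoints form a slowly shrinking cloud around the estimator of the training set. Validation picks the point of the cloud closest to the estimator of the validation set, just as an encoder picks a word from a random codebook.

Sections II and III state the assumptions and make this picture precise. Sections IV and V show that the half in (1) is replaced by

$$\nu=\operatorname{tr}\{bG(I+bG)^{-1}\},\qquad \log\det(I+bG)=2\log T. \tag{2}$$

Here $G$ is the Fisher information, the second equation defines $b$, and $T$ is the number of epochs needed for the learning rate to fall to $1/t$.

Section VI shows that retraining does not remove the loss, because the selected *time* is itself too early. For a fixed network, the loss grows with the number of folds and becomes unbounded relative to $m/2t$ for leave-one-out. Section VII gives a repair for fixed $k$ and $m$.

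Several of our tools are borrowed. The normal fluctuations of on-line learning are classical [2], [10], [16]. The change of measure in Appendix B is the Gaussian form of a method from rate-distortion theory [7]. The repair is an instance of common random numbers [8].

## II. Stochastic Networks and On-Line Learning

A network with parameter $w\in\mathbb R^m$ specifies a conditional probability $p(y|x;w)$. The $t$ examples are independent and are generated by a teacher $w_0$. Put

$$\ell_i(w)=-\log p(y_i|x_i;w),\qquad R(w)=E\ell_i(w),\qquad K(w)=R(w)-R(w_0).$$

We call the Kullback–Leibler divergence $K$ the generalization error.

The model may be fixed or may depend on $t$. We assume that $m=t^{o(1)}$, and that the following hold with a constant $\mu>0$ and a number $1\le B=t^{o(1)}$.

1) The usual identities $E\nabla\ell_i(w_0)=0$ and $E\nabla\ell_i(w_0)\nabla\ell_i(w_0)^\top=\nabla^2R(w_0)=G$ hold, and $\mu I\le G\le\mu^{-1}I$.

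2) Learning takes place in a compact convex set $W$ of diameter at most $B$, which contains the ball of radius $1/B$ about $w_0$. The derivatives of $\ell_i$ of orders one to four are continuous and are bounded on $W$ by $M_i=M(x_i,y_i)$, where $E\exp(M_i/B)\le2$.

3) The set $W$ lies in the basin of the teacher, in the sense that $\langle\nabla R(w),w-w_0\rangle\ge\mu|w-w_0|^2$ on $W$.

For example, take a fixed smooth multilayer perceptron with bounded inputs and either softmax outputs or Gaussian output noise. If $G$ is nonsingular, the assumptions hold on a sufficiently small fixed ball.

A *run* on a set $\mathcal S$ of examples starts from any given point of $W$ and follows

$$w_{n+1}=\Pi_W\{w_n-\eta_n\nabla\ell_{i_n}(w_n)\},\qquad \eta_n=\eta_1n^{-\gamma},\qquad \tfrac12<\gamma<1. \tag{3}$$

Here $\Pi_W$ is the Euclidean projection, $\eta_1$ and $\gamma$ are constants, and the $i_n$ are independent and uniform on $\mathcal S$. An epoch consists of $t$ steps, and the checkpoints are $w_{et}$ for $e=1,\dots,t$. Different runs use independent sampling, except in Section VII.

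The *temperature* of epoch $e$ is

$$\tau_e=t\eta_{et}=(T/e)^\gamma,\qquad T=(\eta_1t^{1-\gamma})^{1/\gamma}. \tag{4}$$

We put $\Lambda=\log T$, so that $\Lambda\sim\frac{1-\gamma}{\gamma}\log t$. Note that $T/t$ tends to zero as a power of $t$.

Let $R_{\mathcal S}$ be the average loss on $\mathcal S$ and $\hat w_{\mathcal S}$ its minimizer in $W$. The maximum likelihood estimator (m.l.e.) from all the examples is $\hat w$. We compare other estimators with it through

$$\Delta(w)=2t\{K(w)-K(\hat w)\}.$$

One unit of $\Delta$ is the cost of one parameter.

We write $\langle a,a'\rangle_G=a^\top Ga'$, with norm $|\cdot|_G$, and $\tilde O(a)$ for $O(a\,t^{o(1)})$. The letter $c$ denotes a positive constant that may change from line to line. An event is *overwhelming* if its complement has probability smaller than every power of $t$.

*Lemma 1:* Consider $O(t)$ prescribed sets $\mathcal S$, all of size at least $t^{1-o(1)}$. With overwhelming probability, $\max_iM_i=\tilde O(1)$, and each set satisfies

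$$\hat w_{\mathcal S}-w_0=-G^{-1}\nabla R_{\mathcal S}(w_0)+\tilde O(t^{-1})=\tilde O(t^{-1/2}), \tag{5}$$

$$\langle\nabla R_{\mathcal S}(w),w-\hat w_{\mathcal S}\rangle\ge\tfrac{\mu}{2}|w-\hat w_{\mathcal S}|^2\qquad(w\in W). \tag{6}$$

Moreover, the derivatives of $R_{\mathcal S}-R$ of orders one to three are $\tilde O(t^{-1/2})$ on $W$. At $\hat w_{\mathcal S}$, the Hessian of $R_{\mathcal S}$ and the empirical covariance of the gradients both equal $G+\tilde O(t^{-1/2})$.

*Proof:* Assumption 2 bounds the $M_i$. Apply Bernstein's inequality on a net of mesh $1/t$, whose logarithmic size is $\tilde O(1)$. This gives the assertion on the derivatives. After truncation it also gives the covariance at $w_0$.

On the ball of radius $t^{-1/4}$ about $w_0$ we then have $\nabla^2R_{\mathcal S}=G+\tilde O(t^{-1/4})$. Hence there is a critical point satisfying (5), and (6) holds in this ball. Outside the ball, the left side of (6) differs from the quantity in Assumption 3 by $\tilde O(t^{-1/2})|w-w_0|$, so (6) holds there too. The critical point is therefore the unique minimizer. The last assertion follows from (5). ■

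Taylor's formula gives

$$2tK(w)=t|w-w_0|_G^2+\tilde O(t^{-1/2})\quad\text{when } w-w_0=\tilde O(t^{-1/2}). \tag{7}$$

In particular, $2tK(\hat w)$ converges in law to $\chi^2_m$ for a fixed model.

## III. Asymptotic Analysis of the Checkpoints

For a run on $\mathcal S$, put $X(e)=\sqrt t\,(w_{et}-\hat w_{\mathcal S})$.

*Lemma 2:* Condition on data satisfying Lemma 1. The run can be coupled with a centered Gaussian chain $Z(e)=A_eZ(e-1)+\xi_e$, having independent innovations, such that uniformly in $e\le t$

$$\|A_e\|\le\exp(-\mu\tau_e/2),\qquad \operatorname{Cov}Z(e)=\tfrac{\tau_e}{2}\{I+O(t^{-c})\}, \tag{8}$$

and, with overwhelming probability,

$$X(e)=\tilde O(\sqrt{\tau_e}),\qquad X(e)-Z(e)=\tilde O\big((1+\tau_e)t^{-1/2}\big)=O(t^{-c}). \tag{9}$$

Furthermore, there is a vector $\beta=\tilde O(1)$, not depending on $\mathcal S$, such that

$$EX(e)X(e)^\top=\tfrac{\tau_e}2\{I+O(t^{-c})\},\qquad EX(e)=\tau_et^{-1/2}\{\beta+O(t^{-c})\}. \tag{10}$$

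The proof is in Appendix A. Independent runs are coupled separately and remain independent. Since the final temperature is $\eta_1t^{1-2\gamma}$, (7) and (9) give the benchmark for all that follows.

*Corollary 1:* The last checkpoint of a run on all the examples has $\Delta=o_p(1)$. Thus exhaustive training is asymptotically as good as the m.l.e.

We now describe three stopping rules in a common form. There are $k=t^{o(1)}$ runs, on sets $\mathcal S_j$. Run $j$ is scored by a function with minimizer $\tilde w_j$. The selected epoch $e^*$ is the first that minimizes the sum of the scores.

| Rule | Number of runs | Training size | Score | $\sigma^2$ |
|---|---|---|---|---|
| Ideal | $1$ | $t$ | $R$ | $1$ |
| Hold-out | $1$ | $rt$ | Average loss on the other $r't$ examples | $1/(rr')$ |
| $k$-fold | $k$ | $t-t/k$ | Average loss on the omitted fold | $k^2/(k-1)$ |

Throughout, a hold-out split satisfies $\min(r,r')\ge t^{-o(1)}$, and folds have equal size. Put

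$$U=\sqrt t\,(\hat w-w_0),\qquad Y_j=\sqrt t\,(\tilde w_j-\hat w_{\mathcal S_j}).$$

Stack the vectors of the $k$ runs into $X(e),Z(e),Y\in\mathbb R^d$, where $d=km$. Matrices of size $m$ act on each block.

Each score has Hessian $G+O(t^{-c})$ between its minimizer and the checkpoints. Therefore, with overwhelming probability,

$$|X(e^*)-Y|_G\le\{1+O(t^{-c})\}\min_e|X(e)-Y|_G. \tag{11}$$

Stopping is thus a search for the checkpoint nearest to $Y$.

By (5), the vector $(U,Y/\sigma)$ equals, up to $\tilde O(t^{-1/2})$, a sum of $t$ independent centered vectors with fourth moments $\tilde O(t^{-2})$. The covariance of this sum has bounded norm and diagonal blocks $G^{-1}$. For the two validation rules, its $U$ and $Y$ parts are uncorrelated. A quadratic form of the sum, with a deterministic matrix of bounded norm, has variance $O(d)$. Consequently,

$$\text{such a form in }(U,Y/\sigma)\text{ equals its mean under this covariance, up to }O_p(\sqrt d). \tag{12}$$

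*Lemma 3:*

a) Consider events $\{Z(e)\in\mathcal A_e\}$ for epochs with $\tau\le\tau_e\le2\tau$. If the sum of their probabilities divided by $1+1/\tau$ tends to infinity, then at least one occurs with probability tending to one.

b) If the model and $k$ are fixed, then $X(e^*)-Y=o_p(1)$.

*Proof:* The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation [13]. By (8), this is $O(\exp(-\mu\tau|e-e'|/2))$ for $Z(e)$ and $Z(e')$, whatever the dimension. The number $N$ of events that occur therefore satisfies $\operatorname{Var}N=O(1+1/\tau)EN$. Chebyshev's inequality proves a).

For b), take $\tau=1+|Y|^2=\tilde O(1)$, and let $\mathcal A_e$ be a ball of any fixed radius about $Y$. There are $T^{1+o(1)}$ such epochs, and each event has probability at least $t^{-o(1)}$. Apply a), (9), and (11). ■

In high dimension the cloud need not reach $Y$. For $a>0$, define

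$$S_a=bG(I+bG)^{-1},\quad\text{where } b>0 \text{ solves }\log\det(I+bG)=a. \tag{13}$$

The eigenvalues of $S_a$ are $1-\exp(-x_i)$, where $x_i=\log(1+b\lambda_i)$ and the $\lambda_i$ are the eigenvalues of $G$. By Assumption 1, the $x_i$ are comparable with one another, and so are their increments as $b$ varies. Hence all eigenvalues of $S_a$ have order $\min(1,a/m)$. Multiplying $a$ by $1+o(1)$ multiplies each of them by $1+o(1)$.

*Lemma 4:* Suppose $d\to\infty$. Put $S=S_{2\Lambda/k}$, $s=\min(1,\Lambda/d)$, and $\nu_k=k\operatorname{tr}S\asymp sd$. Then

$$\tau_{e^*}=2\sigma^2\,\frac{\operatorname{tr}(S^2G^{-1})}{\operatorname{tr}S}\,\{1+o_p(1)\}, \tag{14}$$

$$|X(e^*)-Y|_G^2=|Y|_G^2-\sigma^2\nu_k\{1+o_p(1)\}. \tag{15}$$

For any vector $a$ determined by the data,

$$\langle X(e^*)-SY,a\rangle=o_p(\sigma s\sqrt d\,|a|). \tag{16}$$

The proof is in Appendix B. In fixed dimension the selected temperature remains random.

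*Lemma 5:* Let the model and $k$ be fixed, with $d\ge2$. Condition on a sequence of data sets that satisfy Lemma 1 and for which $Y$ has a nonzero limit. Then $|Y|^2/\tau_{e^*}$ converges in law to a gamma variable with shape $d/2+1/\gamma$ and scale one.

The proof is in Appendix C.

## IV. Ideal Stopping Rule

Let $w_{\rm opt}$ be the checkpoint with the least generalization error in a run on all the examples. Let $\nu=\operatorname{tr}S_{2\Lambda}$, as in (2).

*Theorem 1:* For a fixed model, $tK(w_{\rm opt})\to0$ in probability. If $m\to\infty$, then

$$\Delta(w_{\rm opt})=-\nu\{1+o_p(1)\}.$$

*Proof:* Here $Y=-U$, so $\sqrt t\,(w_{\rm opt}-w_0)=X(e^*)-Y$. Apply (7), together with Lemma 3 b) in the first case and (15) in the second. ■

When $G$ is a multiple of the identity, $\nu=m(1-T^{-2/m})$. For general $G$,

$$\nu\sim m\quad(m\ll\log t),\qquad\qquad \nu\sim2\log T\quad(m\gg\log t). \tag{17}$$

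Ideal stopping thus removes the whole leading error of a small network. The next section shows that a validation set uses the same freedom to fit its own noise.

## V. Stopping by Hold-Out Validation

Let $w^*$ be the selected checkpoint, and let $\tilde w$ be the m.l.e. from the validation examples alone.

*Theorem 2:* For a fixed model,

$$w^*=\tilde w+o_p(t^{-1/2}),$$

and $2r'tK(w^*)$ converges in law to $\chi_m^2$. If $m\to\infty$, then

$$\Delta(w^*)=\frac{m-\nu}{r}+\frac{\nu}{r'}-m+o_p\left(\frac{mr'}{r}+\frac{\nu}{rr'}\right). \tag{18}$$

*Proof:* The first part follows from Lemma 3 b), (5), and (7).

For the second part, write $X^*=X(e^*)$. By (5),

$$\sqrt t\,(w^*-w_0)=U-r'Y+X^*+\tilde O(t^{-1/2}),$$

so that

$$\Delta(w^*)=|X^*-r'Y|_G^2+2\langle U,X^*-r'Y\rangle_G+o_p(1).$$

From (12), and from (16) with $a=GY$, we obtain

$$|Y|_G^2=\sigma^2m\{1+o_p(1)\},\qquad \langle X^*,Y\rangle_G=\sigma^2\nu\{1+o_p(1)\}.$$

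Then (15) gives $|X^*|_G^2=\sigma^2\nu\{1+o_p(1)\}$. The leading part of $|X^*-r'Y|^2_G$ is therefore

$$\sigma^2\{(1-2r')\nu+r'^2m\}=\frac{m-\nu}r+\frac\nu{r'}-m.$$

Using (12) again, and (16) with $a=GU$, we have

$$\langle U,X^*\rangle_G=o_p(\sigma\nu),\qquad r'\langle U,Y\rangle_G=O_p\big(\sqrt{mr'/r}\big).$$

Since $\nu\to\infty$, both terms are absorbed by the remainder in (18). ■

For a fixed model, the training examples therefore have no first-order influence on the result. Holding out 10% of the examples multiplies the limiting error by ten, and efficiency requires $r'\to1$. For larger networks there is an interior optimum.

*Corollary 2:* Suppose $\liminf m/\log t>0$. Among the splits allowed in Section III, an asymptotically optimal one is

$$r'_{\rm opt}=\frac{\sqrt\nu}{\sqrt\nu+\sqrt{m-\nu}},\qquad\text{with}\qquad \Delta(w^*)=2\sqrt{\nu(m-\nu)}\,\{1+o_p(1)\}. \tag{19}$$

If $m/\log t\to\infty$, then $r'_{\rm opt}\sim\sqrt{2\log T/m}$.

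*Proof:* Under the hypothesis, $m-\nu\asymp m$. The main term of (18) equals $(m-\nu)r'/r+\nu r/r'$. Since $1/(rr')\le2(r/r'+r'/r)$, the remainder is of smaller order for every sequence of splits. Minimizing the main term gives (19), and (17) gives the last assertion. ■

As an illustration, take $m=100$, $G=I$, and $T=1000$. The formula reserves about 28% of the examples, compared with 7% for batch learning in [1].

## VI. Stopping by Multifold Cross-Validation

Divide the examples into folds $F_1,\dots,F_k$, and let $w^j$ be the run that omits $F_j$. The selected epoch minimizes

$$\mathrm{CV}(e)=\frac1t\sum_{j=1}^k\sum_{i\in F_j}\ell_i(w^j_{et}).$$

A new run on all the examples is stopped at this epoch, and its output is called $w^{\rm re}$. No example is now withheld from the final network.

*Theorem 3:* Let the model and $k\ge2$ be fixed. Then $2tK(w^{\rm re})$ converges in law to

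$$\left|V_0+\sqrt{\tau/2}\,\zeta\right|_G^2,\qquad \tau=\frac{k^3}{(k-1)^2\,\Gamma}\sum_{j=1}^{k-1}|V_j|^2.$$

Here $V_0,\dots,V_{k-1}\sim N(0,G^{-1})$, $\zeta\sim N(0,I)$, and $\Gamma$ is gamma with shape $km/2+1/\gamma$ and scale one. These variables are independent. The mean of the limit is

$$m+\frac{k^3\,\operatorname{tr}G\,\operatorname{tr}G^{-1}}{(k-1)(km+2/\gamma-2)}. \tag{20}$$

This mean increases with $k$, and it exceeds $(k+1)m$ when $m\ge2$.

*Proof:* By (5), the vectors $\sqrt t\,(\tilde w_j-w_0)$ converge to independent variables $U_j\sim N(0,kG^{-1})$. Jointly, $U$ converges to their average $\bar U$, and $Y_j$ converges to $k(U_j-\bar U)/(k-1)$. The limit of $|Y|^2$ is independent of $\bar U$ and has the law of $k^3(k-1)^{-2}\sum_{j=1}^{k-1}|V_j|^2$. Lemma 5 now gives the joint limit of $U$ and $\tau_{e^*}$.

Given the data, the new run is independent of $e^*$. Lemma 2 and (7) therefore give the stated limit law. Formula (20) follows from $E\Gamma^{-1}=(km/2+1/\gamma-1)^{-1}$.

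The logarithmic derivative in $k$ of the second term of (20) exceeds $2/k-1/(k-1)\ge0$. Finally, $\operatorname{tr}G\operatorname{tr}G^{-1}\ge m^2$ and $2/\gamma-2<2$. For $m\ge2$, that term thus exceeds $mk^3/(k^2-1)>km$. ■

Each fold has its own m.l.e., at squared distance of order $km/t$ from the teacher. The validation curve is lowest when all the runs happen to pass near these points together. This occurs at a temperature high enough to produce such fluctuations, and the new run inherits that temperature.

The next theorem covers growing $km$, including leave-one-out.

*Theorem 4:* Let $2\le k\le t$ and $km\to\infty$. With $S=S_{2\Lambda/k}$, put

$$\kappa=\frac{k^2}{k-1}\,\frac{\operatorname{tr}G\,\operatorname{tr}(S^2G^{-1})}{\operatorname{tr}S}\ \asymp\ \min(km,\log t). \tag{21}$$

There is a standard normal vector $\zeta\in\mathbb R^m$ such that

$$\frac{\Delta(w^{\rm re})}{\kappa}=\frac{\zeta^\top G\zeta}{\operatorname{tr}G}+o_p(1). \tag{22}$$

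If $km/\log t\to\infty$, then $\kappa\sim\dfrac{2k}{k-1}\log T$.

*Proof:* The order of $\kappa$ follows from the discussion after (13). If $km/\log t\to\infty$, then $S=bG\{I+o(1)\}$ and $b\operatorname{tr}G\sim2\Lambda/k$, which gives the last assertion.

We claim that

$$\tau_{e^*}=\frac{2\kappa}{\operatorname{tr}G}\{1+o_p(1)\}. \tag{23}$$

By passing to subsequences, we may assume either that $k=t^{o(1)}$ or that $k\ge t^\epsilon$ for a constant $\epsilon>0$. In the first case (23) is (14). In the second case a fold may be too small to have an m.l.e., and a separate proof is given in Appendix D.

Let $\zeta$ be the standardized Gaussian vector of the new run at epoch $e^*$. It is independent of the data and of $e^*$. By Lemma 2 and (7),

$$\Delta(w^{\rm re})=\tfrac12\tau_{e^*}\zeta^\top G\zeta+\sqrt{2\tau_{e^*}}\,\langle U,\zeta\rangle_G+o_p(1).$$

The middle term is $O_p(\sqrt\kappa)$, and $\kappa\to\infty$. This proves (22). ■

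*Corollary 3:* For a fixed model and $k/\log t\to\infty$, in particular for leave-one-out,

$$\frac{t}{\log t}\,K(w^{\rm re})\ \longrightarrow\ \frac{1-\gamma}{\gamma}\cdot\frac{\zeta^\top G\zeta}{\operatorname{tr}G}\qquad\text{in law}. \tag{24}$$

The mean of this limit depends only on the exponent of the learning rate. It involves neither the architecture nor the number of parameters. By Corollary 1, letting the same run continue to the end would have given an error of order $1/t$.

## VII. Folds with a Common Sampling Sequence

The new run in Section VI inherits the temperature of the selected checkpoints, but not their position. We can make it inherit the position as well.

Draw a single sequence $i_n$ uniformly from all $t$ examples, and use it for every run, including the final one. Run $j$ skips step $n$ when $i_n\in F_j$. Otherwise it uses the learning rate $k\eta_n/(k-1)$. Thus run $j$ still never trains on its own fold.

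*Theorem 5:* Let the model and $k\ge2$ be fixed. With a common sampling sequence,

$$w^{\rm re}=\hat w+o_p(t^{-1/2}).$$

With either common or independent sampling, the same holds for the average of the $k$ selected checkpoints.

*Proof:* Under common sampling, run $j$ uses the stochastic gradient $\omega_j(i)\nabla\ell_i$, where $\omega_j(i)=\frac{k}{k-1}1\{i\notin F_j\}$. Its mean is $\nabla R_{\mathcal S_j}$, as before. At the training minimizers, the joint covariance of these gradients is $C\otimes G+\tilde O(t^{-1/2})$, where

$$C_{jj}=\frac k{k-1},\qquad C_{jl}=\frac{k(k-2)}{(k-1)^2}\quad(j\ne l).$$

The matrix $C$ is positive definite. Apply Appendix A to the stacked runs. It gives (8) and (9), with $C\otimes I$ in place of $I$ in the covariance. The proof of Lemma 3 needs only a covariance comparable with $\tau_eI$. Hence $X(e^*)-Y=o_p(1)$ under either kind of sampling.

By (5), the averages of the $\tilde w_j$ and of the $\hat w_{\mathcal S_j}$ both equal $\hat w+\tilde O(t^{-1})$. This proves the assertion about averaging. It also shows that $k^{-1}\sum_jY_j=o_p(1)$.

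For common sampling, take recursion (A.2) for the final run and subtract its average over the other runs. The Hessians differ by $\tilde O(t^{-1/2})$. Since $k^{-1}\sum_j\omega_j(i)=1$, the difference of the leading noise terms is $\tilde O(t^{-1/2})$, and it is centered. The difference of the deviations therefore obeys a stable recursion with centered input $\eta_n\tilde O(t^{-1/2}+\sqrt{\eta_n})$ and remaining input $\eta_n\tilde O(\sqrt{\eta_n/t}+\eta_n)$.

Write $X_0$ for the rescaled deviation of the final run. By (A.3) and Azuma's inequality, uniformly in $e$,

$$X_0(e)-\frac1k\sum_{j=1}^kX_j(e)=\tilde O\big((\sqrt{\tau_e}+\tau_e)t^{-1/2}\big)=o(1)$$

with overwhelming probability. Thus $X_0(e^*)=o_p(1)$. ■

## VIII. Concluding Remarks

For the on-line rule (3), the stopping time is worth the number of parameters given by (2). This number determines both the gain of ideal stopping and the best hold-out split. With independent runs, multifold cross-validation selects a learning rate that is still too large. For a fixed network and leave-one-out, the resulting loss changes the rate of convergence. With a fixed network and a fixed number of folds, the loss is removed by sharing the sampling sequence or by averaging the selected networks.

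The scope of these results is limited in several ways. They are limits in probability or in law, and we have not proved convergence of expectations. Since they involve $\log t$, their accuracy at moderate sample sizes remains to be tested. For $m\gg\log t$, the costs in (19) and (21) are of smaller order than $m$, as is the cost of the optimal split in [1]. Singular Fisher information, networks with $m$ comparable to $t$, sampling without replacement, and common sampling with a growing number of folds are not covered.

## Appendix A: Proof of Lemma 2

Enlarge $B=\tilde O(1)$ so that it bounds all the $M_i$. Put $\delta_n=w_n-\hat w_{\mathcal S}$.

*Size of the deviations.* We use a recursion for the moment generating function, as in [9]. Projection does not increase the distance to $\hat w_{\mathcal S}$. Hence (6) and Hoeffding's lemma give, for $\theta>0$,

$$E\big[\exp(\theta|\delta_{n+1}|^2)\,\big|\,w_n\big]\le\exp\big\{\theta(1-\mu\eta_n+2\theta\eta_n^2B^2)|\delta_n|^2+\theta\eta_n^2B^2\big\}.$$

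Set $\theta_n=\mu/(8B^2\eta_n)$ and $\phi_n=\log E\exp(\theta_n|\delta_n|^2)$. Since $\theta_{n+1}/\theta_n=1+o(\eta_n)$, Jensen's inequality gives

$$\phi_{n+1}\le(1-\mu\eta_n/2)\phi_n+\mu\eta_n/4$$

for $n$ beyond a constant $n_0$. The diameter bound gives $\phi_{n_0}=O(1)$, so $\phi_n=O(1)$. With overwhelming probability, therefore,

$$\delta_n=\tilde O(\sqrt{\eta_n})\qquad(t/3\le n\le t^2). \tag{A.1}$$

On this event the projection is inactive in this range.

*Linearization.* Let $g_i$ and $H_i$ be the gradient and Hessian of $\ell_i$ at $\hat w_{\mathcal S}$. Let $H$ and $V$ be the averages of $H_i$ and $g_ig_i^\top$ over $\mathcal S$. The $g_i$ average to zero, and

$$\delta_{n+1}=(I-\eta_nH)\delta_n-\eta_ng_{i_n}-\eta_n(H_{i_n}-H)\delta_n+\tilde O(\eta_n^2). \tag{A.2}$$

We have $\|I-\eta_nH\|\le1-\mu\eta_n/2$. Since $\eta_n-\eta_{n+1}=o(\eta_n^2)$, induction gives, for fixed $p\ge0$,

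$$\sum_{t/3\le l<n}\eta_l^{1+p}\prod_{l<i<n}(1-\mu\eta_i/2)=O(\eta_n^p). \tag{A.3}$$

Let $z_n$ start from zero at $\lceil t/3\rceil$ and satisfy $z_{n+1}=(I-\eta_nH)z_n-\eta_ng_{i_n}$. The third term of (A.2) is a martingale difference. It has size $\tilde O(\eta_n^{3/2})$ until the first violation of (A.1). The initial deviation is damped by $\exp(-ct^{1-\gamma})$ before step $t/2$. Azuma's inequality and (A.3) therefore give, with overwhelming probability,

$$\delta_n-z_n=\tilde O(\eta_n)\qquad(t/2\le n\le t^2). \tag{A.4}$$

*Moments.* The matrix $D_n=\operatorname{Cov}z_n-\eta_nI/2$ satisfies

$$D_{n+1}=(I-\eta_nH)D_n(I-\eta_nH)+\eta_n^2\{V-H+O(\eta_n+n^{\gamma-1})\}.$$

By Lemma 1 and (A.3), $D_n=O(\eta_nt^{-c})$ for $n\ge t/2$. All variables here are polynomially bounded, so the exceptional events do not affect the moment estimates. Thus (A.4) gives $E\delta_n\delta_n^\top=\frac12\eta_n\{I+O(t^{-c})\}$.

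Expanding $\nabla R_{\mathcal S}$ to second order and taking expectations yields

$$E\delta_{n+1}=(I-\eta_nH)E\delta_n-\eta_n^2\big\{\tfrac14\nabla(\operatorname{tr}\nabla^2R)(w_0)+O(t^{-c})\big\}.$$

Apply (A.3) to $E\delta_n-\eta_n\beta$, where $\beta=-\frac14G^{-1}\nabla(\operatorname{tr}\nabla^2R)(w_0)$. This proves (10).

*Gaussian coupling.* We use the following result of Zaitsev [20], in the form stated in [4]. Consider a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $a$. For any $x>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most

$$C_1m^2\exp\{-C_2x/(m^2a)\}.$$

The constants $C_1,C_2>0$ are absolute.

The chain $\sqrt t\,z_{et}$ has transition matrices $A_e=\prod_{(e-1)t\le n<et}(I-\eta_nH)$ for $e\ge2$, and we take $A_1=0$. Its innovations are independent. Each is a sum of independent centered vectors of norm $\tilde O(\tau_et^{-1/2})$. Couple each innovation with a Gaussian vector to within $\tilde O(\tau_et^{-1/2})$, with overwhelming probability. The resulting chain $Z(e)$ satisfies (8).

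Since $\tau_l\le2\tau_{l+1}$, comparison with an integral gives

$$\sum_{l\le e}\tau_l\exp\Big(-\frac\mu2\sum_{l<i\le e}\tau_i\Big)=O(1+\tau_e).$$

This bounds the accumulated coupling error. Together with (A.4) and $\tau_e=O(t^{1-\gamma})$, it proves (9). ■

## Appendix B: Proof of Lemma 4

Put $\Lambda'=\Lambda-\gamma^{-1}\log(\sigma^2s)$. Then $\Lambda'\sim\Lambda$. By the discussion after (13), it suffices to prove the lemma with $S=S_{2\Lambda'/k}$. Let $b$ be the corresponding constant in (13). Since $d\to\infty$, we have $b=\tilde O(1)$. In this appendix we abbreviate $\nu_k$ to $\nu$, which has order $\min(d,\Lambda)$ and tends to infinity.

By (12),

$$|SY|^2=\sigma^2k\operatorname{tr}(S^2G^{-1})\{1+o_p(1)\},\qquad \langle Y,SY\rangle_G=\sigma^2\nu\{1+o_p(1)\}. \tag{B.1}$$

We condition on data satisfying these estimates and Lemma 1. Define

$$Q(x)=\tfrac12|x-Y|_G^2,\qquad q=\tfrac12\langle Y,(I-S)Y\rangle_G,\qquad v_*=|SY|^2/\nu\asymp\sigma^2s.$$

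For epoch $e$, put $v=\tau_e/2$ and $u=v_*/v$. Then $u=(e/e_0)^\gamma$, where $e_0\asymp\exp\Lambda'$.

The minimum in (11) is $\tilde O(1)$, as the last epoch shows. Thus (9) and (11) imply

$$Q(Z(e^*))\le\min_eQ(Z(e))+O(t^{-c}). \tag{B.2}$$

This error is negligible compared with $|SY|^2/b$, which is at least $t^{-o(1)}$.

*Change of measure.* With $c$ as in (8), the density of $Z(e)$ is $1+o(1)$ times that of $P_v=N(0,vI)$ on the set $|x|^2\le vt^{c/2}$. This set is overwhelming under both laws. We may therefore compute probabilities for a single epoch under $P_v$.

Let $\tilde P_v=N(SY,v(I-S))$. Completing the square and using (13), we obtain the exact identity

$$dP_v=\exp(-\Lambda'+J)\,d\tilde P_v,\qquad J=\frac bv\{Q(x)-q\}. \tag{B.3}$$

Under $\tilde P_v$, write $x=SY+\sqrt v\,(I-S)^{1/2}\zeta$ with $\zeta$ standard normal. Since $bG(I-S)=S$,

$$J=\tfrac12\zeta^\top S\zeta-v^{-1/2}\langle(I-S)^{1/2}SY,\zeta\rangle-\tfrac12\nu u.$$

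The coefficient of the linear term has squared norm at most $\nu u$, and $0\le S\le I$. Hence $J$ has mean $\nu(1-u)/2$ and variance at most $\nu(1+u)$. Integrating coordinate by coordinate also gives

$$\log\tilde E\exp(\alpha J)\le\tfrac12\alpha\nu(1-u)+\alpha^2\nu(1+u),\qquad|\alpha|\le\tfrac12. \tag{B.4}$$

Fix $0<\epsilon<1/2$ and put $\delta=\epsilon^2/600$. Consider the set

$$\mathcal A=\{x:Q(x)-q\le\delta|SY|^2/b\}.$$

It does not depend on the epoch, and at each epoch it equals $\{J\le\delta\nu u\}$.

*The selected point lies in $\mathcal A$.* The number of epochs with $1-\delta\le u\le1-\delta/2$ has order $e_0$. For each of them, the event

$$\delta\nu/8\le J\le3\delta\nu u/4$$

has $\tilde P_v$-probability tending to one. By (B.3), the expected number of epochs at which it occurs is at least $c\exp(\delta\nu/8)$. Since $1+1/v_*=\exp(o(\nu))$, Lemma 3 a) applies. By (B.2), $Z(e^*)\in\mathcal A$ with probability tending to one.

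*Other temperatures do not reach $\mathcal A$.* On $\mathcal A$ we have $J\le\alpha J+2\delta\nu u$ whenever $|\alpha|\le1/2$. Take $\alpha=(u-1)/\{4(1+u)\}$ in (B.4). For $|u-1|\ge\epsilon$, this gives

$$P_v(\mathcal A)\le\exp\left\{-\Lambda'-\frac{\nu(u-1)^2}{16(1+u)}+2\delta\nu u\right\}\le\exp\{-\Lambda'-\delta\nu(1+u)\}.$$

The sum over these epochs tends to zero, because $\sum_e\exp(-u)=O(e_0)$.

*Position of the selected point.* There remain $O(e_0)$ epochs, with $|u-1|<\epsilon$. For these, (B.3) gives $P_v(J\le-\delta\nu)\le\exp(-\Lambda'-\delta\nu)$. Under $\tilde P_v$, the variable $\langle x-SY,a\rangle$ is centered normal with variance at most $v|a|^2$. Hence

$$P_v\big(\mathcal A\cap\{|\langle x-SY,a\rangle|>\epsilon|SY||a|\}\big)\le2\exp\{-\Lambda'+\delta\nu u-\epsilon^2\nu u/2\}.$$

Both bounds sum to $o(1)$.

Since $\epsilon$ is arbitrary, we have proved

$$\frac{\tau_{e^*}}{2v_*}=1+o_p(1),\qquad Q(Z(e^*))=q+o_p(|SY|^2/b),$$

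$$\langle Z(e^*)-SY,a\rangle=o_p(|SY||a|).$$

Finally, $|SY|^2/b\le\langle Y,SY\rangle_G$. Equations (14)–(16) now follow from (B.1) and (9). ■

## Appendix C: Proof of Lemma 5

Consider the points

$$\big(e/T,\ T^{1/d}\{X(e)-Y\}\big)\in(0,\infty)\times\mathbb R^d. \tag{C.1}$$

We show that they converge to a Poisson process with intensity $\rho(u)\,du\,dx$, where

$$\rho(u)=(u^\gamma/\pi)^{d/2}\exp(-|Y|^2u^\gamma)$$

and $Y$ here denotes its limit.

First restrict $e/T$ to a compact subset of $(0,\infty)$. We may replace $X$ by $Z$, since $T^{1/d}t^{-1/2}=O(t^{-c})$ for $d\ge2$. By (8), the innovation covariances are bounded below. Thus the joint density at any fixed number of distinct epochs is bounded.

Consider a factorial moment of the number of points in a bounded union of boxes. Tuples containing two epochs within distance $\log t$ contribute $O(\log t/T)$. For all other tuples, (8) shows that the joint density is asymptotic to the product of the marginal densities. The factorial moments therefore converge to those of the stated Poisson process.

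Next fix $M$ and count the points with $|x|\le M$ outside $\epsilon\le u\le1/\epsilon$. We work on the event (9). For $u>1/\epsilon$, their expected number is asymptotically at most a constant times

$$M^d\int_{1/\epsilon}^\infty u^{\gamma d/2}\exp(-|Y|^2u^\gamma/2)\,du.$$

For $u<\epsilon$, use the density bound $O(\tau_e^{-d/2})$ and enlarge the ball by the error in (9). The expected number is at most

$$O(M^d\epsilon)+\tilde O\Big(\sum_{e\le T}(\tau_e/t)^{d/2}\Big)=O(M^d\epsilon)+\tilde O(T/t).$$

Both contributions vanish as $t\to\infty$ and then $\epsilon\to0$.

By (11), the selected point therefore converges to the almost surely unique point of the limiting process with least $|x|_G$. Since the intensity is a product, the first coordinate of that point has density proportional to $\rho$. Under the substitution $z=|Y|^2u^\gamma$, this density becomes proportional to $z^{d/2+1/\gamma-1}\exp(-z)$. Since $1/\tau_e=(e/T)^\gamma$, the lemma follows. ■

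## Appendix D: Proof of (23) for Many Folds

Let $k\ge t^\epsilon$, and put $h_e=\tau_e\operatorname{tr}G/4$. Since $\kappa\sim2\Lambda$, we must show that $h_{e^*}/\Lambda\to1$ in probability.

Define

$$a_j=t^{-1/2}\sum_{i\in F_j}\nabla\ell_i(\hat w_{\mathcal S_j}),\qquad L_j=t^{-1}\sum_{i\in F_j}\nabla^2\ell_i(w_0).$$

Replacing $\hat w_{\mathcal S_j}$ by $w_0$ changes $a_j$ by $\tilde O(1/k)$. After this replacement, the $a_j$ are independent and centered, and $\sum_j|a_j|^2$ has mean $\operatorname{tr}G$ and variance $\tilde O(1/k)$. With probability tending to one, therefore,

$$\sum_j|a_j|^2=\{1+o(1)\}\operatorname{tr}G,\qquad \sum_ja_j=\tilde O(1),\qquad \sum_j|a_j|=\tilde O(\sqrt t). \tag{D.1}$$

Also $\|L_j\|=\tilde O(1/k)$ and $\sum_jL_j=G+\tilde O(t^{-1/2})$. We condition on such data.

Taylor's formula and (9) give, with $C_0$ independent of $e$,

$$t\,\mathrm{CV}(e)=C_0+\sum_j\langle a_j,X_j(e)\rangle+\frac12\sum_jX_j(e)^\top L_jX_j(e)+\tilde O(\tau_et^{-\gamma/2}).$$

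The summands are independent across runs. Truncate them at the bounds in (9), which changes their means by less than every power of $t$, and apply Hoeffding's inequality. By (10), the quadratic term is $h_e+O(\tau_et^{-c})$, uniformly in $e$ with overwhelming probability.

In the same way, $\sum_j\langle a_j,X_j(e)-Z_j(e)\rangle$ lies within $\tilde O((1+\tau_e)t^{-1/2})$ of its mean. By (10) and (D.1), that mean is

$$\tau_et^{-1/2}\Big\{\Big\langle\sum_ja_j,\beta\Big\rangle+O(t^{-c})\sum_j|a_j|\Big\}=O(\tau_et^{-c/2}).$$

It follows that $f(e)=t\,\mathrm{CV}(e)-C_0$ satisfies, uniformly in $e$,

$$f(e)=h_e+\{1+o(1)\}\sqrt{2h_e}\,N_e+O\big(t^{-c}(1+h_e)\big), \tag{D.2}$$

where $N_e$ is the standardized Gaussian variable $\sum_j\langle a_j,Z_j(e)\rangle$.

Fix a small $\delta>0$. There are $T^{1+o(1)}$ epochs with $\Lambda\le h_e\le(1+\delta)\Lambda$. The expected number of these with $N_e\le-(1-\delta)\sqrt{2\Lambda}$ is at least a positive power of $t$, while $1/\tau_e=\tilde O(1)$. Lemma 3 a), whose proof holds in any dimension, shows that one occurs. Thus, with probability tending to one,

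$$f(e^*)\le-(1-4\delta)\Lambda. \tag{D.3}$$

A union bound over the $t$ epochs gives $f(e)\ge-O(\sqrt\Lambda)$ whenever $h_e<1$. Such epochs are therefore not selected. There are only $T^{1+o(1)}$ epochs with $h_e\ge1$, so all of them satisfy $N_e\ge-(1+\delta)\sqrt{2\Lambda}$ with probability tending to one.

Put $x=\sqrt{h_{e^*}/\Lambda}$. Combining (D.2) and (D.3), we obtain

$$\{1-o(1)\}x^2-2(1+2\delta)x+1-4\delta\le0.$$

Hence $|x-1|=O(\sqrt\delta)+o(1)$. Since $\delta$ is arbitrary, (23) follows. ■

## References

[1] S. Amari, N. Murata, K.-R. Müller, M. Finke, and H. H. Yang, "Asymptotic statistical theory of overtraining and cross-validation," *IEEE Trans. Neural Networks*, vol. 8, pp. 985–996, 1997.

[2] S. Amari, "Theory of adaptive pattern classifiers," *IEEE Trans. Electron. Comput.*, vol. EC-16, pp. 299–307, 1967.

[3] S. Arlot and A. Celisse, "A survey of cross-validation procedures for model selection," *Statist. Surveys*, vol. 4, pp. 40–79, 2010.

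[4] P. Berthet and D. M. Mason, "Revisiting two strong approximation results of Dudley and Philipp," in *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser., vol. 51, 2006, pp. 155–172.

[5] G. C. Cawley and N. L. C. Talbot, "On over-fitting in model selection and subsequent selection bias in performance evaluation," *J. Mach. Learn. Res.*, vol. 11, pp. 2079–2107, 2010.

[6] Y. Chang, W. Zhang, and Y. Wu, "From checkpoint variation to selection gains in supervised fine-tuning," arXiv:2609.36569, 2026.

[7] A. Dembo and I. Kontoyiannis, "Source coding, large deviations, and approximate pattern matching," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1590–1615, 2002.

[8] P. Glasserman and D. D. Yao, "Some guidelines and guarantees for common random numbers," *Management Sci.*, vol. 38, pp. 884–908, 1992.

[9] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. COLT*, 2019.

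[10] T. Heskes and B. Kappen, "Learning processes in neural networks," *Phys. Rev. A*, vol. 44, p. 2718, 1991.

[11] T. Jahn, L. Pillaud-Vivien, and A. Schertzer, "Minimax-optimal early stopping for SGD via the discrepancy principle," arXiv:2609.11273, 2026.

[12] M. Kearns, "A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split," in *Advances in Neural Information Processing Systems 8*, 1996.

[13] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes," *Theory Probab. Appl.*, vol. 5, pp. 204–208, 1960.

[14] A. Y. Ng, "Preventing 'overfitting' of cross-validation data," in *Proc. ICML*, 1997.

[15] P. Patil, Y. Wu, and R. J. Tibshirani, "Failures and successes of cross-validation for early-stopped gradient descent," in *Proc. AISTATS*, 2024.

[16] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Statist.*, vol. 29, pp. 373–405, 1958.

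[17] M. Stone, "An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion," *J. Roy. Statist. Soc. B*, vol. 39, pp. 44–47, 1977.

[18] A. W. van der Vaart, S. Dudoit, and M. J. van der Laan, "Oracle inequalities for multi-fold cross validation," *Statist. Decisions*, vol. 24, pp. 351–371, 2006.

[19] C. Wang, S. S. Venkatesh, and J. S. Judd, "Optimal stopping and effective machine complexity in learning," in *Advances in Neural Information Processing Systems 6*, 1994, pp. 303–310.

[20] A. Yu. Zaitsev, "Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments," *Theory Probab. Appl.*, vol. 31, pp. 203–220, 1987.
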